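# Truthfulness in Chore Division with Externalities: When Only the Uniform Allocation Remains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chore division with externalities, an agent may suffer from the pieces given to others. The uniform allocation is swap stable and needs no information from the agents, but it leaves each of them with disutility exactly $1/n$. We ask whether a truthful fair mechanism can ever do better. We consider randomized mechanisms that allocate the entire chore, with disutilities that are constant on each of $m\ge 2$ subintervals and positive on an agent's own piece. For $n\ge4$, if even one agent may have arbitrarily weak externalities, then every truthful swap envy-free mechanism returns the uniform allocation, in expectation, at every profile. For $n=3$, two such agents are necessary and sufficient for this conclusion. Under swap stability, one suffices for every $n\ge3$. In all remaining cases we give truthful fair mechanisms that are not uniform. For $n\ge4$ and unrestricted externalities, we also show that relaxing truthfulness and swap envy-freeness by $\epsilon$ moves each agent's disutility by at most $\mathrm{poly}(n)\,\epsilon$.

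**Keywords:** Chore Division · Externalities · Mechanism Design

## 1 Introduction

Chore division asks how to share a divisible, undesirable resource among $n$ agents who disagree about the burden of its parts. In the classical model, an agent cares only about her own piece. In practice she may also care who does the rest: a shift covered by a careless colleague can leave her with more work the next day.

Brânzei, Procaccia and Zhang [5] introduced a model of cake cutting with such externalities, and Sanpui [12] developed it for chores. Three fairness notions are studied there. An allocation is *proportional* if each agent's normalized disutility is at most $1/n$. It is *swap envy-free*, a notion due to Velez [13], if no agent gains by exchanging pieces with another. It is *swap stable* if no agent gains from an exchange between any two agents.

For piecewise constant disutilities, [12] describes two solutions. The *uniform allocation* gives everyone a $1/n$ fraction of every subinterval. It satisfies all three notions, but its total disutility is always $1$. The second solution uses a linear program to minimize total disutility subject to proportionality and swap envy-freeness. It can be far better, but it relies on the agents to disclose their disutilities. This leads to our question.

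> *Can a swap envy-free mechanism make any use of the agents' reports without giving them a reason to lie?*

Without externalities it can. We show that, with four or more agents, the mere possibility that one agent has slight externalities makes the answer negative.

### 1.1 Previous Work: Truthful Fair Division

Mossel and Tamuz [10] and Chen et al. [7] obtain truthfulness in expectation by randomly assigning the pieces of a partition that everyone considers equal. In expectation, this is the uniform allocation. Mossel and Tamuz also improve on the $1/n$ guarantee, by drawing a proposal and adopting it only if everyone prefers it. Our Mechanism 1 uses their idea. Chen et al. [7] and Bei, Huzhang and Suksompong [4] give deterministic truthful mechanisms for piecewise uniform valuations.

The closest negative results assume efficiency or determinism. Truthfulness is incompatible with Pareto optimality combined with proportionality [1] or envy-freeness [3]. Bu, Song and Tao [6] rule out deterministic truthful proportional cake cutting for two agents who choose their own breakpoints. Our characterization covers randomized mechanisms with publicly known breakpoints, and it assumes no efficiency, anonymity or continuity.

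### 1.2 Related Works

Li, Zhang and Zhang [9] study truthful cake cutting when an agent's externality is a percentage of the values that others report for their pieces. They prove impossibilities under additional assumptions, and they give a truthful mechanism when the percentages are small. In the model of [5,12], an agent reports her own externalities, and we find that making them small does not help.

For indivisible items with externalities, Connor et al. [8] obtain truthfulness in expectation by permuting the bundles of a consensus allocation. As they do, we express swap envy through differences of an agent's valuations. We also use the standard description of a truthful mechanism by menus [11]. To our knowledge, truthful swap envy-free mechanisms have not been characterized before.

### 1.3 Our Results

Suppose that $d$ of the $n\ge2$ agents may have externalities, however weak, and that the others have none. In the model of Section 2, Theorems 1 and 2 give the following classification.

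| Fairness notion | Every truthful fair mechanism is uniform exactly when |
|---|---|
| Proportionality | never |
| Swap envy-freeness | $n\ge4$ and $d\ge1$, or $n=3$ and $d\ge2$ |
| Swap stability | $n\ge3$ and $d\ge1$ |

Section 3 states these results and describes the non-uniform mechanisms. Section 4 studies the menu of a single agent, and Section 5 uses it to establish uniqueness. Section 6 gives an approximate version for unrestricted externalities. All proofs are in the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. The chore $[0,1]$ is divided into fixed subintervals $I_1,\dots,I_m$, where $m\ge2$, and all disutility densities are constant on each of them. As in [12], $V_{i,j}(X)$ is the disutility of agent $i$ when $X$ is given to agent $j$. Her disutility under an allocation $A$ is $\sum_jV_{i,j}(A_j)$.

A *report* of agent $i$ is the nonnegative $n\times m$ matrix $v$ with $v_{jk}=V_{i,j}(I_k)$, normalized so that its entries sum to $1$. Its rows are $v_1,\dots,v_n$. Inequalities between vectors are entrywise.

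**Definition 1 (Kinds of agents).** Agent $i$ is

- *classical* if her possible reports are those with $v_i>0$ and $v_j=0$ for all $j\ne i$;
- *$\delta$-sensitive*, for some $\delta>0$, if they are those with $0\le v_j<\delta v_i$ for all $j\ne i$;
- *unrestricted* if every report is possible.

Every agent is of one of these kinds. Agents of the last two kinds are called *sensitive*, and $d$ is their number. The constant $\delta$ may be arbitrarily small and may depend on the agent.

A *mechanism* maps each profile of reports to a possibly random allocation of the entire chore. Its *outcome* is the matrix $y$ with
$$y_{jk}=\frac{\mathbb E\,|A_j\cap I_k|}{|I_k|}-\frac1n .$$
The rows $y_1,\dots,y_n$ are bounded and sum to zero. An agent with matrix $v$ has expected disutility $\frac1n+\langle v,y\rangle$, where $\langle v,y\rangle=\sum_jv_j\cdot y_j$. A mechanism is *uniform* if $y=0$ at every profile.

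### 2.1 Fairness notions

We require fairness only in expectation, which is weaker than requiring it of every realized allocation.

**Definition 2 (Fairness).** A mechanism is *proportional* if $\langle v,y\rangle\le0$ at every profile and for every agent's report $v$. It is *swap envy-free* if the report $v$ of each agent $i$ always satisfies
$$(v_i-v_j)\cdot(y_i-y_j)\le0\qquad\text{for all }j\in N. \tag{1}$$
It is *swap stable* if each agent's report $v$ always satisfies $(v_j-v_l)\cdot(y_j-y_l)\le0$ for all $j,l\in N$.

### 2.2 Truthfulness

Fix the reports of everyone except agent $i$, and let $y(v)$ be the outcome when she reports $v$.

**Definition 3 (Truthfulness).** A mechanism is *truthful* if $\langle v,y(v)\rangle\le\langle v,y(v')\rangle$ for every agent, all reports of the others, and all her possible reports $v,v'$.

For $u\in\mathbb R^n$ and $p\in\mathbb R^m$, let $u\otimes p$ be the matrix with rows $u_jp$. Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$ and $\mathbf 1$ their sum. We write $v\equiv w$ if $v-w=\mathbf 1\otimes c$ for some $c$.

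The inequalities in Definitions 2 and 3 are unaffected if $v$ is replaced by $\lambda v+\mathbf 1\otimes c$ with $\lambda>0$. For a sensitive agent $i$, let $D_i$ be the set of all matrices obtained in this way from her possible reports. We extend the mechanism to $D_i$ by replacing each new matrix with a fixed possible report from which it is obtained. Likewise, we let a classical agent $i$ report $e_i\otimes p$ for any $p>0$. This extension preserves truthfulness and fairness.

The set $D_i$ is a convex cone. It is closed under $\equiv$ and under permutations of the rows other than $i$, and it contains $e_i\otimes p$ for every $p>0$. It is also open. For a $\delta$-sensitive agent, adding a small positive vector to every row makes all defining inequalities strict. For an unrestricted agent, $D_i$ is the whole space.

We say that agent $i$, of any kind, *reports the vector $p$* if she reports $e_i\otimes p$ with $p>0$.

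## 3 Truthful Fair Mechanisms

Our main result is the following.

**Theorem 1.** *A truthful mechanism is uniform in each of the following cases:*

1. *it is swap envy-free, $n\ge4$ and $d\ge1$;*
2. *it is swap envy-free, $n=3$ and $d\ge2$;*
3. *it is swap stable, $n\ge3$ and $d\ge1$.*

The conclusion holds even at profiles where nobody reports an externality. The only feasibility conditions used in the proof are that outcomes are bounded and their rows sum to zero. Theorem 1 therefore also applies to lotteries over complete allocations of $m\ge2$ indivisible chores. Replacing $y$ by $-y$, it applies to cakes and goods that must be allocated in full.

It also extends to agents who choose their own breakpoints.

**Corollary 1.** *Let the agents report arbitrary piecewise constant densities, subject pointwise to Definition 1. In each case of Theorem 1, a truthful mechanism satisfies $\mathbb E|A_j\cap I|=|I|/n$ for every profile, agent $j$ and interval $I$. In particular, it cannot be deterministic.*

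We return to fixed subintervals. Two mechanisms cover the cases that Theorem 1 leaves out.

**Mechanism 1.** Consider the allocation in which agent 1 takes $I_1$ and the others split every remaining subinterval equally. Adopt it if every agent's reported disutility for it is below $1/n$. Otherwise, return the uniform allocation.

**Mechanism 2** ($n=3$, agents 2 and 3 classical). Let $z=(1,-1,0,\dots,0)$, and let $p_2,p_3$ be the vectors reported by agents 2 and 3. If $p_2\cdot z<0<p_3\cdot z$, return an allocation with outcome $t\otimes z$, where $t$ is agent 1's favorite among
$$(0,0,0),\qquad \tfrac16(1,1,-2),\qquad \tfrac16(-1,2,-1).$$
Ties are broken in a fixed order. Otherwise, return the uniform allocation.

Mechanism 2 trades at a fixed exchange rate, in the spirit of Barberà and Jackson [2].

**Theorem 2.** *Both mechanisms are deterministic, truthful and proportional, and each gives every agent disutility below $1/n$ at some profile. Mechanism 1 is swap stable if $n=2$ or $d=0$. Mechanism 2 is swap envy-free.*

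**Example 1.** Let $n\ge4$ and let all agents be classical. Suppose that agent 1 finds $I_1$ almost costless, while the others put almost all their disutility on $I_1$. Mechanism 1 is truthful and swap stable, and its total disutility here is close to $0$. Now suppose that the designer cannot exclude externalities of relative size $10^{-9}$ for one agent. At the same profile, every truthful swap envy-free mechanism has total expected disutility $1$.

## 4 The Menu of a Single Agent

In Sections 4 and 5, we assume that $n\ge3$ and that the mechanism is truthful and swap envy-free. In this section, the reports of all agents except $i$ are fixed.

When agent $i$ reports the vector $p$, write $y(p)$ for the outcome and call $U(p)=-p\cdot y_i(p)$ her *saving*.

**Lemma 1.** *For positive vectors $p$, $q$ and $p\pm b$:*

*(a) $U(p)\ge0$, and $|p\cdot y_l(p)|\le(n-1)U(p)$ for every $l\in N$.*

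*(b) If $U(q)=0$, then $U(p)\le(q-p)\cdot y_i(p)$.*

*(c) If $U(p+b)=U(p-b)=0$, then $p\cdot y_i(p)=b\cdot y_i(p)=0$.*

Now let agent $i$ be sensitive.

**Definition 4 (Menu and no-gain cone).** The *menu* of agent $i$ is $M_i=\{y(v):v\in D_i\}$. Her *no-gain cone* is
$$K_i=\{w\in\mathbb R^{n\times m}:\langle w,y\rangle\ge0\text{ for all }y\in M_i\}.$$

The set $K_i$ is a closed convex cone and is invariant under $\equiv$. By truthfulness, a matrix $v\in D_i$ lies in $K_i$ exactly when $\langle v,y(v)\rangle\ge0$.

Let $\tau_j$ exchange rows $i$ and $j$. Swap envy-freeness makes $K_i$ closed under partial exchanges.

**Lemma 2.** *Let $v\in D_i$.*

*(a) If $v+\sum_{j\neq i}a_j(v-\tau_jv)\in K_i$ for some $a_j\ge0$, then $v\in K_i$.*

*(b) If $v=(1-\lambda)w+\lambda\tau_jw$ with $w\in K_i$ and $0\le\lambda<\frac12$, then $v\in K_i$.*

For a linear subspace $L\subseteq\mathbb R^m$, let $E_L$ be the space of matrices with all rows in $L$. Let $y^L$ be the orthogonal projection of $y$ onto $E_L$. The next lemma says that if a sensitive agent gains nothing on a small open set of reports, then she gains nothing anywhere. Mechanism 1 shows that this is false for classical agents.

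**Lemma 3.** *Suppose that $e_i\otimes p\in K_i$ for all $p$ in a nonempty relatively open set of positive vectors of $L$. Then $y(v)^L=0$ for every $v\in D_i\cap E_L$. In particular, if $L=\mathbb R^m$, then $M_i=\{0\}$.*

## 5 Uniqueness of the Uniform Allocation

Let agent 1 be sensitive. We show that her menu is $\{0\}$ when all the others report the same vector. We then move their reports apart, one at a time.

### Four or More Agents

A sensitive agent can report a main concern about one agent's piece, together with much smaller concerns about the other pieces. Truthfulness makes the mechanism nearly optimize the main concern. Swap envy-freeness makes it respect the signs of the small ones. We exploit these two requirements together.

**Definition 5 (Test vectors).** Put $\theta=1/(8n^6)$. For $\sigma\in\{1,-1\}$ and distinct $j,j'\in\{2,\dots,n\}$, the *test vector* $u\in\mathbb R^n$ has $u_1=0$, $u_j=\sigma$, $u_{j'}=-\sigma\theta$, and $u_l=\sigma\theta$ for all other $l$.

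**Lemma 4.** *Let $n\ge4$ and $\eta\ge0$, and let $\alpha,\beta\in\{2,\dots,n\}$ be distinct. Let $T\subset\mathbb R^n$ be a bounded set of vectors with coordinate sum zero, and let $t^u\in T$ be given for each test vector $u$. Suppose that for all $t\in T$, all test vectors $u$ and all $l\ge2$,*

- *(T1) $t_\alpha\le t_\beta+\eta$;*
- *(T2) $u\cdot t^u\ge u\cdot t-\eta$;*
- *(T3) $\operatorname{sgn}(u_l)\,(t^u_l-t^u_1)\ge-\eta$.*

*Then $\sup_{t\in T}\|t\|_\infty\le2n^5\eta$.*

**Lemma 5.** *Let $n\ge4$. If agents $2,\dots,n$ all report the same vector, then $M_1=\{0\}$.*

**Lemma 6.** *Let $n\ge4$. Suppose that agents $2,\dots,n$ report vectors, that two of them, $\alpha$ and $\beta$, report the same vector, and that $M_1=\{0\}$. Then $M_1=\{0\}$ still holds after $\alpha$ switches to any positive vector.*

### Three Agents

For $n=3$, we use a second sensitive agent, or swap stability, to create a cycle of inequalities.

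**Lemma 7.** *Let $n=3$. Suppose that agent 2 is also sensitive, or that the mechanism is swap stable. If agents 2 and 3 report vectors in a two-dimensional subspace $L$, then $y^L=0$ for every report of agent 1 in $D_1\cap E_L$.*

**Lemma 8.** *Let $n=3$. Suppose that agent 2 is also sensitive, or that the mechanism is swap stable. Then $M_1=\{0\}$ whenever agents 2 and 3 report vectors.*

## 6 Approximate Truthfulness and Fairness

The approximation algorithms of [12] tolerate a small amount of swap envy, so it is natural to ask what such a tolerance buys here. In this section all reports are normalized. A mechanism is *$\epsilon$-swap envy-free* if (1) holds up to an additive $\epsilon$. It is *$\epsilon$-truthful* if the inequality of Definition 3 holds up to an additive $\epsilon$.

**Theorem 3.** *Let $n\ge4$ and let all agents be unrestricted. Under an $\epsilon$-truthful, $\epsilon$-swap envy-free mechanism, every agent's expected disutility is within $32n^{13}\epsilon$ of $1/n$ at every profile.*

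The bound does not depend on $m$. We have not optimized the power of $n$, but the linear dependence on $\epsilon$ is best possible. Running Mechanism 1 with probability $\epsilon$, and otherwise allocating uniformly, is truthful and $\epsilon$-swap envy-free. In Example 1 it saves each agent almost $\epsilon/n$.

## Appendix

We prove the lemmas first and then the theorems.

### The Menu of a Single Agent

**Proof of Lemma 1.** (a) By (1), $p\cdot y_l(p)\ge-U(p)$ for every $l$. These $n$ numbers sum to zero, which gives both claims.

(b) Truthfulness at $q$ gives $q\cdot y_i(p)\ge-U(q)=0$. Add $U(p)=-p\cdot y_i(p)$ to both sides.

(c) By (a) and (b), $0\le U(p)\le\pm\, b\cdot y_i(p)$ for both signs. ∎

**Proof of Lemma 2.** (a) Inequality (1) says that $\langle v-\tau_jv,y(v)\rangle\le0$. Hence
$$\langle v,y(v)\rangle\ge\Big\langle v+\sum_{j\ne i}a_j(v-\tau_jv),\,y(v)\Big\rangle\ge0 .$$

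(b) We have $w=v+\frac{\lambda}{1-2\lambda}(v-\tau_jv)$, so (a) applies. ∎

**Proof of Lemma 3.** All vectors below lie in $L$, all reports lie in $E_L$, and topological notions are relative to these spaces. Let $\Omega=\{p:e_i\otimes p\in D_i\}$, an open convex set. Let $G$ be the interior of $\{p\in\Omega:e_i\otimes p\in K_i\}$. By assumption, $G$ is nonempty.

For $v\in D_i$, let $\bar v$ be the average of $v$ over all permutations of the rows other than $i$. Then $\bar v\in D_i$ and $\bar v\equiv e_i\otimes\pi(v)$, where
$$\pi(v)=v_i-\frac1{n-1}\sum_{j\ne i}v_j\in\Omega .$$

*Step 1: if $p\in G$, then $e_i\otimes p$ is an interior point of $K_i$.*

Put $f_j=(1-\lambda)e_i+\lambda e_j$ for $j\in N$, with $\lambda>0$ small. Since $D_i$ is open, Lemma 2(b) gives $f_j\otimes q\in K_i$ for all $j$ and all $q$ near $p$. The $f_j$ form a basis of $\mathbb R^n$. So the sums $\sum_jf_j\otimes q_j$, with every $q_j$ near $p$, fill a neighborhood of
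$$\sum_jf_j\otimes p\equiv n(1-\lambda)\,e_i\otimes p .$$
All these sums lie in $K_i$.

*Step 2: if $v\in D_i$ and $\pi(v)\in G$, then $v\in K_i$.*

Let $\Lambda w=\sum_{j\ne i}(w-\tau_jw)$. Direct computation gives $\Lambda\bar v\equiv n\bar v$. The matrix $v-\bar v$ has zero $i$-th row and its rows sum to zero, so $\Lambda(v-\bar v)=v-\bar v$. For $a\in[0,1]$, put $v^{(a)}=\bar v+a(v-\bar v)\in D_i$. Then
$$v^{(a)}+\Lambda v^{(a)}\equiv(n+1)\,v^{(2a/(n+1))}.$$
By Lemma 2(a), $v^{(2a/(n+1))}\in K_i$ implies $v^{(a)}\in K_i$. By Step 1, $v^{(a)}\in K_i$ for all small $a$. Finitely many applications of the implication give $v=v^{(1)}\in K_i$.

*Step 3: $G$ is closed in $\Omega$.*

Let $p\in\Omega$ be a limit of points $q\in G$, and let $j,l\ne i$ be distinct. For $q\in G$ near $p$ and small $c$, the matrix $e_i\otimes q+(e_j-e_l)\otimes c$ lies in $D_i$, and its image under $\pi$ is $q$. By Step 2 it lies in $K_i$. Letting $q\to p$, we get
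$$w=e_i\otimes p+(e_j-e_l)\otimes c\in K_i .$$
Fix a small $\lambda>0$. For all small $c$, Lemma 2(b) gives
$$(1-\lambda)w+\lambda\tau_jw=w+\lambda(e_j-e_i)\otimes(p-c)\in K_i .$$
Average over all ordered pairs $(j,l)$. With $\mu=\lambda n/(n-1)<1$, the average is $\equiv e_i\otimes((1-\mu)p+\mu c)$. Therefore $e_i\otimes(p+\frac{\mu}{1-\mu}c)\in K_i$ for all small $c$, and so $p\in G$.

*Conclusion.* Since $\Omega$ is connected, $G=\Omega$. Step 2 now gives $D_i\cap E_L\subseteq K_i$. Thus, for every $y\in M_i$, the linear functional $\langle\cdot,y\rangle$ is nonnegative on the open set $D_i\cap E_L$. If it is nonpositive at some point of that set, then $y^L=0$.

By Lemma 1(a), this applies to the outcome of any vector report in $L$. So the menu contains an outcome whose projection is zero. Truthfulness then gives $\langle v,y(v)\rangle\le0$ for every $v\in D_i\cap E_L$, and hence $y(v)^L=0$. ∎

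### Four or More Agents

**Proof of Lemma 4.** Let $B=\sup_{t\in T}\|t\|_\infty$ and $\zeta=\max\{\eta,2n\theta B\}$. For $j\ge2$, put $g(\sigma,j)=\sup_{t\in T}\sigma t_j$.

Let $u$ be the test vector for $(\sigma,j,j')$. We have $|u\cdot t-\sigma t_j|\le n\theta B$ on $T$, so (T2) gives
$$g(\sigma,j)\le\sigma t^u_j+2\zeta. \tag{2}$$
By (T3), $\sigma t^u_{j'}\le\sigma t^u_1+\zeta$, and $\sigma t^u_1\le\sigma t^u_l+\zeta$ for $l\ne j'$. Thus $\sigma t^u_{j'}\le\sigma t^u_l+2\zeta$ for every $l$. Summing over $l\ne j$ and using $\sum_lt^u_l=0$, we obtain
$$\sigma t^u_j+(n-1)\sigma t^u_{j'}\le2(n-1)\zeta. \tag{3}$$
Together, (2) and (3) give
$$g(\sigma,j)\le(n-1)\,g(-\sigma,j')+2n\zeta. \tag{4}$$

For $(\sigma,j,j')=(1,\alpha,\beta)$, (3) and (T1) give $t^u_\alpha\le3\zeta$. By (2), $g(1,\alpha)\le5\zeta\le2n\zeta$. We now apply (4) three times.

- Taking $j'=\alpha$ gives $g(-1,j)\le2n^2\zeta$ for all $j\notin\{1,\alpha\}$.
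- Taking $j'\notin\{1,j,\alpha\}$, which is possible because $n\ge4$, gives $g(1,j)\le2n^3\zeta$ for all $j\ge2$.
- Taking any $j'\notin\{1,j\}$ gives $g(-1,j)\le2n^4\zeta$ for all $j\ge2$.

So $|t_j|\le2n^4\zeta$ on $T$ for $j\ge2$, and consequently $|t_1|\le2n^5\zeta$. Hence $B\le2n^5\zeta=\max\{2n^5\eta,B/2\}$, which proves the claim. ∎

The next proofs share some notation. Given vectors $p,b$ and an outcome $y$, put
$$s_l=p\cdot y_l,\qquad t_l=b\cdot y_l .$$
Both $s$ and $t$ have coordinate sum zero. For a test vector $u$, let $v^u=e_1\otimes p-u\otimes b$. Then
$$\langle v^u,y\rangle=s_1-u\cdot t. \tag{5}$$
When agent 1 reports $v^u$, inequality (1) becomes
$$u_l(t_l-t_1)\ge s_1-s_l\qquad(l\ge2). \tag{6}$$

**Proof of Lemma 5.** Let $p$ be the common vector. Let $b$ be small enough that $p\pm b>0$ and every $v^u$ lies in $D_1$.

We first perturb one report. Fix distinct $\alpha,\beta\ge2$. Let each agent $l\ge2$ report $p+\rho_lb$, where $\rho_\alpha\in\{\theta/2,-\theta/2\}$ and all other $\rho_l$ are zero. Let $t^u$ be the vector $t$ obtained when agent 1 reports $v^u$. Let $T$ be the set of these vectors, and let $B=\max_T\|t\|_\infty$. Each of these outcomes satisfies
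$$s_l-s_{l'}\le\rho_l(t_{l'}-t_l)\qquad(l\ge2,\ l'\in N). \tag{7}$$

Adding (7) for $(\alpha,\beta)$ and $(\beta,\alpha)$ gives $\rho_\alpha(t_\beta-t_\alpha)\ge0$. So (T1) holds with no error, for one of the two orders of $\alpha$ and $\beta$.

Combining (6) with (7) for $l'=1$ gives $(u_l-\rho_l)(t^u_l-t^u_1)\ge0$. Since $|\rho_l|<|u_l|$, (T3) holds with no error.

By (7), $s_l-s_{l'}\le\theta B$ for all $l\ge2$ and all $l'$. By (6), $s_1-s_l\le2\theta B$ for an index $l$ with $|u_l|=\theta$. So any two coordinates of $s$ differ by at most $3\theta B$, and therefore $\|s\|_\infty\le3\theta B$. Truthfulness and (5) now give (T2) with $\eta=6\theta B$.

Lemma 4 yields $B\le12n^5\theta B=\frac{3}{2n}B$. Hence $B=0$, and $s=0$ at these outcomes.

Thus, when agent 1 reports $v^u$ and the remaining agents report $p$, agent $\alpha$ has zero saving at both $p\pm\frac\theta2b$. By Lemma 1(c), the outcome at the unperturbed profile $(v^u,p,\dots,p)$ has $s_\alpha=t_\alpha=0$. This holds for every $\alpha\ge2$, so $s=t=0$. Therefore $v^u\in K_1$, where $K_1$ refers to the unperturbed reports.

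The set of test vectors is closed under negation. It spans $\{u:u_1=0\}$, because choosing one test vector with $\sigma=1$ for each $j$ gives a strictly diagonally dominant matrix. So its convex hull contains $\gamma(\mathbf 1-e_1)$ for some $\gamma>0$ depending only on $n$. By convexity, $K_1$ contains
$$e_1\otimes p-\gamma(\mathbf 1-e_1)\otimes b\equiv e_1\otimes(p+\gamma b).$$
This holds for all small $b\in\mathbb R^m$, so Lemma 3 gives $M_1=\{0\}$. ∎

**Proof of Lemma 6.** Let $p$ be the vector reported by $\alpha$ and $\beta$. Call a positive vector *idle* if agent $\alpha$ has zero saving when she reports it, whatever agent 1 reports. By assumption, $p$ is idle. We first show that every $q>0$ is idle.

Put $b=(q-p)/R$ and $q_r=p+rb$ for $0\le r\le R$. The segment from $p$ to $q$ is compact and $D_1$ is open. We can therefore take $R$ so large that $e_1\otimes q_r-u\otimes b\in D_1$ for all $r$ and all test vectors $u$.

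Suppose that $q_{r'}$ is idle and $r'<r\le r'+\theta^2$. Let $\alpha$ report $q_r$, and use the notation of (5) and (6) with $q_r$ in place of $p$. Let $T$ consist of the vectors $t$ of all outcomes in the menu of agent 1, and let $B=\sup_T\|t\|_\infty$. Let $t^u$ be the vector obtained from her report $v^u$.

By Lemma 1(b), the saving of $\alpha$ at each of these outcomes is at most $\theta^2B$. By Lemma 1(a), $\|s\|_\infty\le n\theta^2B$. So (5) and (6) give (T2) and (T3) with $\eta=2n\theta B$. Adding the inequalities (1) of $\alpha$ and $\beta$ toward each other gives $r(t_\alpha-t_\beta)\le0$, so (T1) holds.

Lemma 4 yields $B\le4n^6\theta B=B/2$. Hence $B=0$ and $q_r$ is idle. After finitely many such steps, $q$ is idle.

Now let $\alpha$ report any $q>0$. Since all positive vectors are idle, parts (c) and (a) of Lemma 1 give $y_\alpha=0$ and $q\cdot y_1=0$ for all $y\in M_1$. Thus $K_1$ contains both $e_\alpha\otimes c$ and $w=e_1\otimes q+e_\alpha\otimes c$, for every $c$.

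Fix a small $\lambda>0$. By Lemma 2(b), $(1-\lambda)w+\lambda\tau_\alpha w\in K_1$ for all small $c$. We can cancel row $\alpha$ of this matrix by adding an element of $K_1$. This leaves $e_1\otimes((1-\lambda)q+\lambda c)\in K_1$ for all small $c$. Lemma 3 gives $M_1=\{0\}$. ∎

### Three Agents

**Proof of Lemma 7.** Let $p$ be the vector of agent 3. We choose $b$ so that $p,b$ is a basis of $L$, and define $s,t$ as before. If $t=0$, then (1) gives $s_1\le s_2\le s_3\le s_1$ in each profile constructed below. So $t=0$ will imply $y^L=0$.

*Case A: agent 2 is sensitive.* Put
$$v(\mu,\nu)=e_1\otimes p-\mu\, e_2\otimes b+\nu\, e_3\otimes b\qquad(|\mu|,|\nu|\le1).$$
Take $b$ so small that these matrices lie in $D_1$ and $p\pm b>0$.

Let agent 1 report $v(\mu,\nu)$ with $\mu\nu>0$. Let agent 2 report $p+\rho b$, with $\rho$ strictly between $0$ and $\mu$. Adding the two inequalities (1) for each pair of agents gives
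$$(\mu-\rho)(t_1-t_2)\le0,\qquad\rho(t_2-t_3)\le0,\qquad\nu(t_3-t_1)\le0 .$$
The three coefficients have the same sign, so $t=0$ and $y^L=0$.

Hence $K_2$ contains $e_2\otimes\lambda(p+\rho b)$ for all such $\rho$ and all $\lambda>0$. These vectors form an open subset of $L$. By Lemma 3 for agent 2, $y^L=0$ for every vector in $L$ that she may report.

Now fix her vector. We have shown that $v(\mu,\nu)\in K_1$ whenever $\mu\nu>0$. By convexity, the same holds for all $(\mu,\nu)$ near the origin. In particular, $K_1$ contains $v(\mu,-\mu)\equiv e_1\otimes(p+\mu b)$ and its positive multiples, for all small $\mu$. Lemma 3 for agent 1 completes this case.

*Case B: the mechanism is swap stable.* First suppose that the vectors of agents 2 and 3 are linearly independent, and write that of agent 2 as $p+b$. For $0<\rho<1$ and small $\nu\in(0,\rho)$, let agent 1 report $e_1\otimes(p+\rho b)+\nu\, e_3\otimes b$. Then
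$$(1-\rho)(t_2-t_1)\le0,\qquad(\rho-\nu)(t_1-t_3)\le0,\qquad\nu(t_3-t_2)\le0 .$$
The first two inequalities come from adding (1) within the pairs $\{1,2\}$ and $\{1,3\}$. The third is the swap stability condition of agent 1 for the pair $\{2,3\}$. So $t=0$, $y^L=0$, and her report lies in $K_1$.

Letting $\nu\to0$ gives $e_1\otimes(p+\rho b)\in K_1$ for all $\rho\in(0,1)$. The positive multiples of these vectors form an open subset of $L$, so Lemma 3 applies.

If the two vectors are proportional, fix a report of agent 1 in $D_1\cap E_L$ and a small $b\in L$ independent of $p$. By the independent case, agent 2 has zero saving after changing her vector by $\pm b$. Lemma 1(c) shows that $y_2$ is orthogonal to $L$. The same holds for $y_3$, and hence for $y_1$. ∎

**Proof of Lemma 8.** Suppose first that agents 2 and 3 both report $p$. Every $q>0$ lies with $p$ in some two-dimensional subspace, so $e_1\otimes q\in K_1$ by Lemma 7. Lemma 3 gives $M_1=\{0\}$.

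Now fix any report of agent 1, keep agent 2 at $p$, and let $U$ be the saving of agent 3. We have just seen that $U(p)=0$. Given $q>0$, put $b=(q-p)/R$ and $q_r=p+rb$. Take $R$ so large that $e_1\otimes q_r\pm e_3\otimes b\in D_1$ for $0\le r\le R$.

When agent 3 reports $q_r$, both of these matrices lie in $K_1$ by Lemma 7. Together with Lemma 1(a), this shows that the outcome satisfies
$$|b\cdot y_3|\le q_r\cdot y_1\le2U(q_r).$$
If $U(q_{r'})=0$ and $|r-r'|\le\frac14$, then Lemma 1(b) gives
$$U(q_r)\le\tfrac14|b\cdot y_3|\le\tfrac12U(q_r),$$
so $U(q_r)=0$. After finitely many steps, $U(q)=0$.

Since $q$ was arbitrary, Lemma 1(c) gives $y_3=0$ whenever agents 2 and 3 report vectors. The conclusion of Lemma 7 is symmetric in agents 2 and 3, so the same argument gives $y_2=0$. Hence $y=0$. ∎

### Truthful Fair Mechanisms

**Proof of Theorem 1.** Number the sensitive agents first. Swap stability implies swap envy-freeness, so Sections 4 and 5 apply in all three cases.

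We claim that $y=0$ whenever all agents report vectors $p_1,\dots,p_n$. For $n=3$, this follows from Lemma 8. For $n\ge4$, begin with agents $2,\dots,n$ all reporting $p_n$, where $M_1=\{0\}$ by Lemma 5. Then switch agents $\alpha=2,\dots,n-1$ to $p_\alpha$ in turn, applying Lemma 6 with $\beta=n$. This proves the claim.

For a general profile, use induction on the number of agents who do not report a vector. Let $i$ be such an agent; she is necessarily sensitive. By the induction hypothesis, each of her vector reports gives the outcome $0$. So $e_i\otimes p\in K_i$ for all $p>0$, and Lemma 3 gives $M_i=\{0\}$. ∎

**Proof of Corollary 1.** Given a profile and an interval $I$, choose a subdivision into at least two subintervals whose endpoints include those of $I$ and all reported breakpoints. Restrict the mechanism to densities that are constant on these subintervals, and apply Theorem 1. This gives the stated identity.

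By the Lebesgue density theorem, no measurable set $A_j$ satisfies $|A_j\cap I|=|I|/n$ for all intervals $I$. So the mechanism is not deterministic. ∎

**Proof of Theorem 2.** *Mechanism 1.* Let $y^*$ be the outcome of the proposal. A report can only decide between $y^*$ and $0$, and a truthful report decides in the agent's favor. The mechanism is therefore truthful, and it is proportional by construction. The profile of Example 1, taken for any $n\ge2$, gives every agent disutility below $1/n$.

Suppose that $y^*$ is adopted. If $n=2$, the only swap turns $y^*$ into $-y^*$, which is worse for both agents. If $d=0$, note that $y^*_j=-y^*_1/(n-1)$ for $j\ge2$. For an agent $i$ with vector $p$, each row of $y^*$ is thus either $y_i^*$ or a negative multiple of it. Since $p\cdot y_i^*<0$, inequality (1) holds. Swaps between two other agents do not affect her. So the mechanism is swap stable in both cases.

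*Mechanism 2.* The entries of $t\otimes z$ lie in $[-\frac13,\frac13]$ and its rows sum to zero, so it is the outcome of a deterministic allocation.

In each of the three options, $t_2\ge0$ is a largest coordinate and $t_3\le0$ is a smallest one. So agents 2 and 3 satisfy (1) and proportionality. Their reports only determine whether the choice of agent 1 is implemented. Each of them weakly gains from that choice if her own sign condition holds, and weakly loses otherwise. Hence neither gains by lying.

Agent 1 receives her favorite from a set that contains $0$ and does not depend on her report. This gives truthfulness and proportionality for her.

Write $a=\frac16(1,1,-2)$ and $a'=\frac16(-1,2,-1)$. Averaging coordinates 1 and 2 sends $a$ to $a$ and $a'$ to $a/2$. Averaging coordinates 1 and 3 sends $a$ to $a'/2$ and $a'$ to $a'$. So the midpoint of her chosen option and either swapped version lies in the convex hull of the options. She weakly prefers her choice to this midpoint, and therefore to the swapped version. This is (1).

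Finally, suppose that both sign conditions hold and that agent 1 reports a vector $p_1$ with $p_1\cdot z<0$. Then she chooses $a$, and all three agents have disutility below $1/3$. ∎

### Approximate Truthfulness and Fairness

**Proof of Theorem 3.** Fix a profile with outcome $y$, and let $w$ be the report of an agent $\alpha$. Since the rows of $y$ sum to zero,
$$\langle w,y\rangle=-\sum_{\beta\ne\alpha}(w_\alpha-w_\beta)\cdot y_\beta .$$
It suffices to bound each term in absolute value by $32n^{12}\epsilon$.

Fix $\beta$ and put $b=w_\alpha-w_\beta$, so that $\|b\|_1\le1$. We may assume $b\ne0$. Renumber the agents so that $1\notin\{\alpha,\beta\}$. Let $T$ be the set of vectors $(b\cdot y'_l)_{l\in N}$, where $y'$ ranges over the outcomes obtained by varying the report of agent 1. The $\epsilon$-swap envy-freeness of $\alpha$ toward $\beta$ gives (T1) with error $\epsilon$.

Let $|b|$ be the entrywise absolute value of $b$. For a test vector $u$, the matrix $\mathbf 1\otimes|b|-u\otimes b$ is nonnegative, and its entries sum to some $Z\in(0,2n]$. Dividing by $Z$ gives a valid report of agent 1, under which her disutility is $\frac1n-\frac{u\cdot t}{Z}$. Let $t^u\in T$ be the vector that this report produces.

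Then $\epsilon$-truthfulness gives (T2) with error $2n\epsilon$. Her $\epsilon$-swap envy-freeness gives $u_l(t^u_1-t^u_l)\le2n\epsilon$, so (T3) holds with error $2n\epsilon/\theta=16n^7\epsilon$. Lemma 4 now gives $|b\cdot y_\beta|\le32n^{12}\epsilon$. ∎

## Discussion

In the cases of Theorem 1, the efficiency gains of optimal fair allocations cannot be obtained truthfully, even in part. A designer who requires truthfulness must either accept the uniform allocation or settle for another fairness notion, such as proportionality.

The theorem concerns complete allocations, and it requires agents who are not unrestricted to have positive disutility for their own work. The positivity assumption cannot simply be dropped. If every sensitive agent has $\delta\le1$, then handing $I_1$ to a designated classical agent whenever she declares it costless is truthful and swap envy-free.

Two questions remain. Our sensitive agents may care about every other agent, and it would be interesting to know which sparser networks of externalities force uniformity. Also, Theorem 3 treats only unrestricted agents. For $\delta$-sensitive agents, we do not know how the attainable saving depends jointly on $\delta$ and $\epsilon$.
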